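\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\ind}{\mathbf I}

\begin{document}

\title{Deciding whether a sequence of adaptively chosen follow-up studies has replicated a finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A primary study screens $m$ features, and each of $n-1$ later studies examines features chosen from the earlier results. We define $r$-values for the claim that a feature has signal in at least $u$ of the $n$ studies. With a harmonic correction, they control the false discovery rate (FDR) whenever each null $p$-value is valid given the past.

In this model we also construct a single level-$q$ procedure that is nearly uniformly most powerful. Take any data set, multiply its $p$-values by a factor of order $(\log m)^n/q$, and round them up to a dyadic grid that ends near $m^{-2}$. Of the claims that any symmetric procedure with FDR at most $q'$ makes on the weakened data, ours makes all but a fraction $q'$ on the original data. For fixed $n$ and $q$, the order of the factor is optimal.

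Finally, consider a growing number of Gaussian signals that are followed through all studies and whose means grow faster than $\log\log m$. For these, the $r$-values attain the minimax power at vanishing FDR.
\end{abstract}

{\em Large searches are often confirmed in several rounds, each devoted to the survivors of the round before. We show how much multiplicity a claim of replication has to account for in such a design. We also show that little more can be extracted from the data: if the design may depend freely on earlier results, then everything that one explicit procedure leaves unclaimed can be explained without replication, up to logarithmic factors in the $p$-values.}
\vspace{0.5cm}

We consider a feature, such as a genetic variant, that stands out in a primary study and is then examined in further populations. An effect seen in one population may reflect its particular environment or a bias of that study. The question is whether the effect is present in at least $u$ of the $n$ studies.

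For one follow-up study, Bogomolov and Heller \cite{BH13} showed that the primary $p$-value should be adjusted for all $m$ features, and the follow-up $p$-value only for those followed up. Heller, Bogomolov and Benjamini \cite{HBB} strengthened this method and summarized the evidence by an $r$-value. One of their examples has three stages, with over two million, 68 and 11 features, and their method treats two stages at a time. They left the construction of an $r_{u/n}$-value for future work. We construct it, and we ask what any method could achieve with such data.

{\bf The multiplicity of a finding.} Suppose that study $s$ examines $K_s$ features, and that a finding has $p$-values $p=(p_1,\ldots,p_n)$. A skeptic who denies replication must name a set $Z$ of $n-u+1$ studies in which the null hypothesis holds. Take $a\in Z$. Only $K_a$ features enter study $a$. Among those that are null throughout $Z$, on average at most $K_a\prod_{s\in Z,\,s\ge a}p_s$ do as well as the finding from study $a$ onwards. The investigator may choose $a$ after the skeptic has chosen $Z$, which leads to
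\begin{equation}\label{rho}
\rho(p)=\max_{|Z|=n-u+1}\ \min_{a\in Z}\ K_a\prod_{s\in Z,\ s\ge a}p_s .
\end{equation}
An early start pools more evidence, and a late start pays for fewer features. For $n=u=2$ we get $\max(mp_1,K_2p_2)$, whose two terms are those of \cite{BH13}.

{\bf The limits of replicability analysis.} Theorem \ref{t1} turns (\ref{rho}) into $r$-values. Our main result, Theorem \ref{t2}, concerns procedures that control the FDR whenever null $p$-values are valid given the past. We replace $K_a$ by the number of features that had the same history as the finding and then showed no signal. The resulting procedure nearly contains every symmetric competitor on every data set, when the competitor receives $p$-values weakened by a power of $\log m$. The competitor need not be monotone and may be tailored to the data set. Theorem \ref{t3} shows that this power of $\log m$ cannot be lowered. Theorem \ref{t4} shows that (\ref{rho}) gives the exact limiting minimax power for Gaussian signals, under the growth conditions in the abstract. Its lower bound holds even for independent $p$-values.

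\section{Assessing replicability from several follow-up studies}\label{sec1}

Throughout, $m\ge2$ and $2\le u\le n$. Let $\Z$ be the family of subsets of $\{1,\ldots,n\}$ of size $n-u+1$. Let $f_{00}$ be the fraction of features that are null in all $n$ studies. Following \cite{HBB}, we allow the use of a known lower bound $l_{00}$ on $f_{00}$.

\subsection{Computation of $r_{u/n}$-values}
\begin{enumerate}
\item Data: the set $\A_s$ of features examined in study $s$, with $\A_1=\{1,\ldots,m\}$, and the $p$-values $p_{sj}$, $j\in\A_s$. In products, put $p_{sj}=1$ for $j\notin\A_s$.
\item Parameters: $l_{00}\in[0,1)$, by default $0$, and positive weights $c_1,\ldots,c_n$ with sum one, by default $1/n$. Put $K_1=(1-l_{00})m$ and $K_s=|\A_s|$ for $s\ge2$.
\item Scores:
\begin{enumerate}
\item For $Z\in\Z$ and $a\in Z$, let $k$ be the number of $s\in Z$ with $s\ge a$. Compute Fisher's combined $p$-value
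$$p_j(a,Z)=G_k\Big(\prod_{s\in Z,\,s\ge a}p_{sj}\Big),\qquad G_k(y)=y\sum_{i=0}^{k-1}\frac{\log^i(1/y)}{i!}.$$
\item With the convention $\min\emptyset=\infty$, let
$$Q_j=\max_{Z\in\Z}\ \min_{a\in Z:\ j\in\A_a}\ \frac{K_a}{c_a}\,p_j(a,Z).$$
\end{enumerate}
\item The $r_{u/n}$-value of feature $j$ is the smaller of $1$ and $\min_{i:\,Q_i\ge Q_j}Q_i/\mathrm{rank}(Q_i)$, where ties receive the largest rank.
\end{enumerate}

Step 4 is the Benjamini--Hochberg (BH) adjustment \cite{BH95}. For $q\in(0,1)$, the features with $r$-values at most $q$ are the $R$ features with $Q_j\le qR$, where $R=\max\{r\ge0:\#\{j:Q_j\le qr\}\ge r\}$.

For $n=u=2$, our primary $p$-value is multiplied by $m(1-l_{00})/(1-c_2)$. At level $q$, the multiplier in \cite{HBB} is $m\{1-l_{00}(1-c_2q)\}/(1-c_2)$, and the follow-up multipliers agree. Our $r$-values are therefore never larger, and no fixed-point equation has to be solved.

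\subsection{Results}
Our first example is hypothetical. Let $u=2$, $(K_1,K_2,K_3)=(10^6,1000,200)$ and $p=(10^{-6},\,5\times10^{-4},\,5\times10^{-4})$. No study is significant at level $0.05$ after its own Bonferroni adjustment, since the values of $K_sp_s$ are $1$, $0.5$ and $0.1$. The partial conjunction $p$-value of \cite{BH08}, which here combines the two larger $p$-values by Fisher's method, is $4.05/m$. Step 3 gives the following values of $K_a\,p(a,Z)$.
\begin{center}
\begin{tabular}{ccc}
\hline
$Z$ & earlier start & later start\\
\hline
$\{1,2\}$ & 0.0112 & 0.5\\
$\{1,3\}$ & 0.0112 & 0.1\\
$\{2,3\}$ & 0.0041 & 0.1\\
\hline
\end{tabular}
\end{center}
With the default parameters, the $r_{2/3}$-value is at most $0.034$, whatever the other features show.

Our second example is the type 2 diabetes study in Table 2 of \cite{HBB}, with $m>2\times10^6$, $K_2=68$ and $K_3=11$. All eleven primary $p$-values exceed $10^{-5}$, so $mG_2(p_1p_s)>200\,p_s$ for $s=2,3$. With the default parameters, the minimum in Step 3(b) is therefore never attained at the primary study. This supports the decision in \cite{HBB} to rest the claims on the two follow-up studies.

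\section{Derivation and properties}\label{sec2}

Let $Z_j$ be the set of studies in which the null hypothesis of feature $j$ is true. We call it the \emph{null set} of $j$. The feature is \emph{non-replicated} if $|Z_j|\ge n-u+1$. If $R$ claims are made and $V$ of them concern non-replicated features, then $FDR=E\{V/\max(R,1)\}$.

\medskip\noindent{\bf Definition.} {\sl A follow-up model consists of fixed null sets and a filtration $\F_0\subseteq\cdots\subseteq\F_n$, such that $\A_s$ is $\F_{s-1}$-measurable, the $p$-values $P_{sj}$ of study $s$ are $\F_s$-measurable, and
\begin{equation}\label{valid}
\Pr(P_{sj}\le t\mid\F_{s-1})\le t\quad\text{on }\{j\in\A_s\},\quad\text{for all }s\in Z_j,\ t\in[0,1].
\end{equation}
A procedure is valid at level $q$ if its FDR is at most $q$ in every follow-up model.}
\medskip

Condition (\ref{valid}) holds when each study applies valid tests to new subjects. The features, sample sizes and tests may be chosen from the earlier results in any manner. Dependence within a study is unrestricted, and a feature may skip a study.

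We say that selection is \emph{nested and stable} under three conditions. First, $\A_1\supseteq\cdots\supseteq\A_n$. Second, each $\A_s$ is a function of the earlier $p$-values. Third, any change in the $p$-values of a feature $j\in\A_s$ that keeps it in $\A_s$ leaves $\A_1,\ldots,\A_s$ unchanged. This extends the stability condition of \cite{BH13,HBB}. It holds if each study keeps a fixed number of top features, or those passing a fixed threshold, according to a score computed from each feature's own $p$-values.

\begin{theorem}\label{t1}
Let $l_{00}\le f_{00}$ and $q\in(0,1)$. Declare as replicated the features with $r_{u/n}$-values at most $q$.
\begin{enumerate}
\item Suppose that the observed $p$-values are entries of an $n\times m$ array of independent variables whose null entries are valid $p$-values. Suppose also that selection is nested and stable, and that $Q_j$ is set to $\infty$ for $j\notin\A_n$. Then $FDR\le q$.
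\item In every follow-up model, $FDR\le qH_m$, where $H_m=\sum_{i=1}^m1/i$.
\end{enumerate}
\end{theorem}
See Appendix \ref{appA} for a proof.

\subsection{A nearly uniformly most powerful procedure}

Another procedure could improve on these $r$-values by spending the error of a study on features with one particular history. It could also discount features that are plainly non-null. We now show that, up to logarithmic factors, these two ideas exhaust the possible gains.

A \emph{table} $D$ has a row for each feature and a column for each study. Its entries are the observed $p$-values, with $*$ where the feature was not examined. Let
$$I=\lceil2\log_2m\rceil,\qquad \V=\{1,2^{-1},\ldots,2^{-I}\},\qquad J=I+2 .$$
For $\Lambda\ge1$, the \emph{weakened table} $D^\Lambda$ replaces each observed $p$ by the smallest element of $\V$ that is at least $\min(1,\Lambda p)$. A row $x=(x_1,\ldots,x_n)$ of $D^\Lambda$ is called a \emph{record}. Each entry takes one of $J$ values. An entry is \emph{blank} if it is $1$ or $*$, and $*$ counts as $1$ in products.

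The \emph{counting procedure} $\delta^*$ at level $q\in(0,1)$ is as follows.
\begin{enumerate}
\item Put $C=n10^n$ and $\Lambda=3n^2(20J)^n/q$, and form $D^\Lambda$. Let $\nu(x)$ be the number of features with record $x$.
\item Let $Z\in\Z$ and $a\in Z$, and let $h$ be a string of $a-1$ entries. The \emph{pool} $B(h,Z)$ consists of the features in $\A_a$ whose record begins with $h$ and is blank in every study $s\in Z$ with $s\ge a$. Let $d(a,Z)$ be the number of studies $s>a$ outside $Z$.
\item Declare a feature with record $x$ if, for every $Z\in\Z$, there is an $a\in Z$ such that $x_a$ is not blank and
\begin{equation}\label{rule}
|B(x_1\cdots x_{a-1},Z)|\prod_{s\in Z,\,s\ge a}x_s\ \le\ C\,J^{d(a,Z)}\,\nu(x).
\end{equation}
\end{enumerate}
The left side of (\ref{rule}) has the form of the terms in (\ref{rho}), with the size of a pool in place of $K_a$.

In the next two theorems, a procedure $\delta$ is a map from tables to sets of features. It is \emph{symmetric} if permuting the rows permutes its claims accordingly.

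\begin{theorem}\label{t2}
The counting procedure is valid at level $q$. Moreover, the following hold for every table $D$.
\begin{enumerate}
\item There is a follow-up model whose data are always the rows of $D^\Lambda$ in some order, and in which every row outside $\delta^*(D)$ belongs to a non-replicated feature.
\item If $\delta$ is symmetric and valid at level $q'$, then
\begin{equation}\label{dom}
|\delta(D^\Lambda)\setminus\delta^*(D)|\ \le\ q'\,|\delta(D^\Lambda)|.
\end{equation}
\item Let $\delta$ be any procedure with FDR at most $q'$ in all follow-up models with independent rows. Apply it to $m$ rows drawn uniformly with replacement from $D^\Lambda$. The expected fraction of its claims that are copies of rows outside $\delta^*(D)$ is at most $q'$.
\end{enumerate}
\end{theorem}
See Appendix \ref{appB} for a proof. Item 1 gives one explanation, free of replication, for all the unclaimed findings at once. Item 3 extends the comparison to competitors that assume independence across features.

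For fixed $n$ and $q$, multiplication by $\Lambda$ lowers a $z$-score of order $\sqrt{\log m}$ by only $O(\log\log m/\sqrt{\log m})$. At practical sizes, however, $\Lambda$ is very large: it exceeds $m$ when $n=2$, $m=10^6$ and $q=0.05$. The counting procedure describes what is possible, and the $r$-values of Section \ref{sec1} are the method we suggest for use. The growth of $\Lambda$ with $m$ cannot be avoided.

\begin{theorem}\label{t3}
Fix $n$, $u$ and $q\in(0,1)$, and let $m$ be sufficiently large. Suppose that, for some $\Lambda\ge1$, a procedure valid at level $q$ satisfies (\ref{dom}) in place of $\delta^*$, for all tables $D$ and all symmetric $\delta$ valid at level $q'=1/2$. Then
$$\Lambda\ \ge\ \frac1{8q}\Big\lfloor\frac{\log_2m}{2n}\Big\rfloor^n .$$
\end{theorem}
See Appendix \ref{appC} for a proof.

\subsection{The minimax power}

Fix budgets $m=\bar K_1\ge\cdots\ge\bar K_n\ge2N$, with $N\ge1$, and a distribution $F$ on $[0,1]^n$. In this subsection $\rho$ is defined by (\ref{rho}) with $\bar K_a$ in place of $K_a$.

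Let $\mathcal C$ be the class of the following experiments. Each feature is independently a \emph{signal} with probability $N/m$. A signal is non-null in all $n$ studies, is examined in all of them, and has $p$-values with joint distribution $F$. All other features are non-replicated. Given the null sets, the experiment is a follow-up model. Finally, $E|\A_s|\le\bar K_s$ for all $s$.

The \emph{power} is the expected number of signals declared, divided by $N$. Both the power and the FDR average over the null sets.

\begin{theorem}\label{t4}
\begin{enumerate}
\item Let $F$ have independent coordinates with nonincreasing densities. Then $\mathcal C$ contains an experiment in which every procedure satisfies
$$\text{power}\ \le\ F(\rho<2N)+2\,FDR+(2N)^{-1/2}.$$
Given the parameters of its features, this experiment has independent $p$-values, uniform null $p$-values, and nested and stable selection.
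\item Let $F$ be the distribution of $(1-\Phi(\mu_s+\xi_s))_{s\le n}$, with independent standard normal $\xi_s$. Fix $n$ and $u$, and let $m\to\infty$, $N\to\infty$ and $\min_s\mu_s/\log\log m\to\infty$. Declare the features whose $r_{u/n}$-values, with the default parameters, are at most $1/(H_m\log m)$. Uniformly over $\mathcal C$, the FDR tends to zero and the power is at least
$$F(\rho\le N)-o(1).$$
Every sequence of procedures whose FDR tends to zero uniformly over $\mathcal C$ has worst-case power at most $F(\rho\le N)+o(1)$.
\end{enumerate}
\end{theorem}
See Appendix \ref{appD} for a proof. The $r$-values use neither $N$ nor the means.

In particular, let $\mu_s=\sqrt{2\theta_s\log m}$ with $\theta_s>0$, $\bar K_s=m^{\kappa_s}$ and $N=m^\beta$ with $0<\beta<\kappa_n$. The $p$-values of a signal are $m^{-\theta_s+o_P(1)}$. Hence the minimax power tends to one if
$$\max_{Z\in\Z}\ \min_{a\in Z}\Big(\kappa_a-\sum_{s\in Z,\,s\ge a}\theta_s\Big)<\beta,$$
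and to zero if the reverse strict inequality holds.

For example, take $u=2$, $\kappa=(1,0.5,0.5)$, $\theta=(0.7,0.3,0.3)$ and $\beta=0.1$. The left side is zero, so the power tends to one. A step-up rule with vanishing FDR can only declare features whose scores are $O_P(N)$. Here $m$ times the partial conjunction $p$-value is $m^{0.4+o_P(1)}$. Any division of the three studies into two groups leaves one study alone, with $\bar K_sp_s\ge m^{0.2+o_P(1)}$. Step-up rules based on these scores therefore have power tending to zero.

\section{Variations}

\subsection{Unequal penalties, and the studies that carry the signal}
The problem of penalizing different kinds of false claims differently was raised in \cite{HBB}. Take $l_{00}=0$, and let $\Z$ be any family of nonempty sets of studies, with penalties $\lambda_Z>0$. In Step 3(b), multiply the term of $Z$ by $\lambda_Z$. Charge a declared feature $j$ the largest $\lambda_Z$ with $Z\subseteq Z_j$, or zero if there is no such $Z$. The two bounds of Theorem \ref{t1} then hold, under the same conditions, for the expected charge per claim.

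One may also report, for each declared feature, all nonempty sets $Z$ whose minimum in Step 3(b) is at most $qR$, as null sets that have been ruled out. With $l_{00}=0$, the same bounds hold for the expected fraction of declared features whose true null set is ruled out.

\subsection{Familywise error and computation}
If $l_{00}\le f_{00}$, declaring the features with $Q_j\le\alpha$ makes a false claim with probability at most $\alpha$, in every follow-up model. This statement and the two above are proved at the end of Appendix \ref{appA}.

For large $n$ there is no need to enumerate $\Z$. We have $Q_j>t$ exactly when, for some $Z$, all the terms in the minimum exceed $t$. Scan the studies from last to first. For each size, keep the largest product of $p$-values among the sets whose terms so far all exceed $t$. A larger product can only increase the remaining terms, so this decides whether $Q_j>t$ with $O(n^2)$ evaluations of the functions $G_k$.

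\section{Replicability in other designs}
When all studies examine all features, the BH procedure can be applied to partial conjunction $p$-values \cite{BH08,BHY09}. The maximum over $Z$ in (\ref{rho}) comes from that approach. Wang and Owen \cite{WO} showed that admissible monotone tests of a single feature have this form.

More powerful methods screen each study by the other \cite{BH18}, filter the features adaptively \cite{Ada,Tran}, count $p$-values in mirror regions \cite{DHZ}, or estimate the composite null error \cite{LL}. See \cite{BH23} for a review. The closest to our $r$-values is the ParFilter \cite{TL}, which divides the studies into groups and requires evidence from each group. These methods are formulated for a complete array of $p$-values. In a follow-up design most of the array is missing, in a pattern that depends on the results. The minimum over starting studies in (\ref{rho}) addresses this.

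We use several known ideas. Fisher's product was applied to adaptively designed stages in \cite{BK}. The leave-one-out argument and the harmonic correction follow \cite{BY,BH13}. Counting large $p$-values to bound the number of nulls is the idea behind the estimator in \cite{Storey}. The last stage of the construction for Theorem \ref{t3} is modeled on the extremal examples of \cite{Hommel,GR}. For a single study, a sharp minimax boundary was found in \cite{ACR}.

\section{Discussion}
Two kinds of optimality were established. Theorem \ref{t2} holds on every table, but it compares procedures that remain valid when later studies are designed from earlier results. A procedure that assumes independent studies is outside this comparison and may do much better on some tables. Theorem \ref{t4} covers such procedures, but only in the minimax sense.

We have not optimized the constants of the counting procedure. We have also not determined which kinds of dependence allow the harmonic correction to be dropped. It would be useful to have a procedure that is as powerful as the $r$-values at practical sizes and also uses the information in the pools.

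\appendix

\section{Proof of Theorem \ref{t1}}\label{appA}

For each non-replicated $j$, fix $Z(j)\in\Z$ with $Z(j)\subseteq Z_j$. If $j$ is null in all studies, choose $Z(j)$ without study 1, which is possible since $u\ge2$. At most $(1-f_{00})m\le K_1$ features then have $1\in Z(j)$. Hence, for every $a$,
\begin{equation}\label{budget}
\sum_{j:\ a\in Z(j)}\frac{\ind[j\in\A_a]}{K_a}\le1,
\end{equation}
where $0/0=0$.

Next, $p_j(a,Z(j))$ is a valid $p$-value given $\F_{a-1}$. Indeed, with $P_{sj}=1$ off $\A_s$, condition (\ref{valid}) gives $E\{\varphi(P_{sj})\mid\F_{s-1}\}\le\int_0^1\varphi$ for $s\in Z_j$ and every nonnegative nonincreasing $\varphi$. Apply this to the indicator that the product is at most $y$, from the last factor to the first. Each factor is replaced in turn by an independent uniform variable, and $G_k$ is the distribution function of a product of $k$ such variables.

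If $j$ is falsely declared, then some $a\in Z(j)$ satisfies
\begin{equation}\label{event}
j\in\A_a\quad\text{and}\quad p_j(a,Z(j))\le c_aqR/K_a .
\end{equation}

\textbf{Proof of item 1.} Let $P^{(j)}$ be the array without the entries of feature $j$. By stability, on $\{j\in\A_a\}$ the number $K_a$ equals a function $K_a^{(j)}$ of $P^{(j)}$. On $\{j\in\A_n\}$ all the selected sets, and hence all $Q_i$ with $i\ne j$, are functions of $P^{(j)}$. Let $R^{(j)}$ be the number of claims obtained from these $Q_i$ together with $Q_j=0$. Where the relevant event is impossible given $P^{(j)}$, define $K_a^{(j)}$ or $R^{(j)}$ to be one.

Lowering the score of a declared feature does not change $R$, so $R=R^{(j)}$ when $j$ is declared. Let $p_j^*(a,Z(j))$ be the combined $p$-value computed from the array, whether or not its entries are observed. It equals $p_j(a,Z(j))$ on $\{j\in\A_n\}$. By (\ref{event}),
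$$\frac{\ind[j\text{ declared}]}{\max(R,1)}\le\sum_{a\in Z(j)}\frac{\ind[j\in\A_a]}{R^{(j)}}\,\ind\Big[p_j^*(a,Z(j))\le\frac{c_aqR^{(j)}}{K_a^{(j)}}\Big].$$
In the term of $a$, condition on $P^{(j)}$ and on the $P_{sj}$ with $s<a$. Everything is then fixed except $p_j^*(a,Z(j))$, which is valid. The term thus has expectation at most $c_aq\,E(\ind[j\in\A_a]/K_a)$. Summing over $j$ and $a$ and using (\ref{budget}) gives $FDR\le q\sum_ac_a=q$.

\textbf{Proof of item 2.} Let $g(v)=\ind[v\le m]/\max(1,\lceil v\rceil)$. This function is nonincreasing, and its integral over $[0,\infty)$ is $H_m$. By (\ref{event}),
$$\frac{\ind[j\text{ declared}]}{\max(R,1)}\le\sum_{a\in Z(j)}\ind[j\in\A_a]\;g\Big(\frac{K_a\,p_j(a,Z(j))}{c_aq}\Big).$$
Given $\F_{a-1}$, the term of $a$ has expectation at most $c_aqH_m\ind[j\in\A_a]/K_a$. Now sum and use (\ref{budget}).

\textbf{The variations.} For penalties, let $Z(j)$ be a set that determines the charge of $j$. The threshold in (\ref{event}) is divided by $\lambda_{Z(j)}$ and the loss is multiplied by it, so the bounds are unchanged. For ruled-out null sets, take $Z(j)=Z_j$ for every $j$ with $Z_j\neq\emptyset$. In both cases (\ref{budget}) holds because $K_1=m$. For the familywise error, (\ref{event}) holds with $\alpha$ in place of $qR$. Its probability is at most $c_a\alpha E(\ind[j\in\A_a]/K_a)$, and a union bound completes the proof. \hfill$\square$

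\section{Proof of Theorem \ref{t2}}\label{appB}

In a pair $(h,Z)$, the string $h$ always has length $a-1$ for some $a\in Z$. We use $|\Z|\le2^{n-1}$, and we write $x_{sj}$ for the entries of $D^\Lambda$.

\textbf{Proof of validity.} For $s\in Z_j$ and $t\in\V\setminus\{1\}$, condition (\ref{valid}) gives
\begin{equation}\label{weak}
\Pr(x_{sj}=t\mid\F_{s-1})\le\frac t\Lambda,\qquad \Pr(x_{sj}\text{ not blank}\mid\F_{s-1})\le\frac1{2\Lambda}.
\end{equation}
For each non-replicated $j$, fix $Z(j)\in\Z$ with $Z(j)\subseteq Z_j$. Let $M(h,Z)$ be the set of non-replicated $j\in\A_a$ with $Z(j)=Z$ whose record begins with $h$. This set is $\F_{a-1}$-measurable.

If $|B(h,Z)|<|M(h,Z)|/2$, then more than half of $M(h,Z)$ have a non-blank entry in some $s\in Z$ with $s\ge a$. By (\ref{weak}) and Markov's inequality, this has probability at most $n/\Lambda$. There are at most $n|\Z|J^{n-1}$ pairs $(h,Z)$. Hence, outside an event of probability at most $n^2|\Z|J^{n-1}/\Lambda\le q/3$,
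\begin{equation}\label{good}
|B(h,Z)|\ge|M(h,Z)|/2\quad\text{for all }(h,Z).
\end{equation}

Let $j$ be a false claim with record $x$. All features with this record are declared, so $R\ge\nu(x)$. Apply (\ref{rule}) with $Z=Z(j)$ to bound $1/\nu(x)$. When (\ref{good}) holds, we obtain
$$\frac V{\max(R,1)}\le\sum_{(h,Z):\,M(h,Z)\ne\emptyset}\frac{2CJ^{d(a,Z)}}{|M(h,Z)|}\sum_{j\in M(h,Z)}\frac{\ind[x_{aj}\text{ not blank}]}{\prod_{s\in Z,\,s\ge a}x_{sj}} .$$
By (\ref{weak}), for $j\in M(h,Z)$ and $s\in Z$,
$$E\Big(\frac{\ind[x_{sj}\text{ not blank}]}{x_{sj}}\,\Big|\,\F_{s-1}\Big)\le\frac I\Lambda,\qquad E\Big(\frac1{x_{sj}}\,\Big|\,\F_{s-1}\Big)\le1+\frac I\Lambda .$$
Given $\F_{a-1}$, each term of the inner sum therefore has expectation at most $(I/\Lambda)(1+I/\Lambda)^{n-1}\le2J/\Lambda$, since $\Lambda\ge2nI$. For given $a$ and $Z$ there are at most $J^{a-1}$ strings $h$, and $a+d(a,Z)\le n$. The double sum thus has expectation at most $4Cn|\Z|J^n/\Lambda\le2q/3$. Adding the probability that (\ref{good}) fails gives $FDR\le q$.

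\medskip
For the remaining assertions, fix the table. Call a set $W$ of features \emph{balanced for $Z$} if the following holds for all $s\in Z$, all strings $h$ of length $s-1$ and all $t\in\V\setminus\{1\}$. Among the members of $W\cap\A_s$ whose record begins with $h$, at most a fraction $t$ have $x_s\le t$.

\begin{lemma}\label{cover}
There are pairwise disjoint sets $W_Z$, $Z\in\Z$, such that $W_Z$ is balanced for $Z$ and their union contains every feature outside $\delta^*(D)$.
\end{lemma}

\textbf{Proof of Lemma \ref{cover}.} Assign each undeclared feature to one $Z$ for which no $a\in Z$ meets the requirement in Step 3 of the counting procedure. Let $U_Z$ be the set of features assigned to $Z$. We balance $U_Z$ by adding features from the pools.

\emph{Step 1: the numbers to be added.} Fix $Z$. For a string $x$ of length $n$, let $T(x)$ be the number of members of $U_Z$ with record $x$. For $s=n,\ldots,1$ and strings $g$ of length $s-1$, define
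$$b(g)=\ind[s\in Z]\max_{t\in\V\setminus\{1\}}\frac1t\sum_{v\in\V,\ v\le t}T(gv),\qquad T(g)=b(g)+\sum_{v\in\V\cup\{*\}}T(gv).$$
These are integers, because each $1/t$ is an integer. Unrolling the recursion gives
\begin{equation}\label{unroll}
T(g)=\#\{j\in U_Z:\text{ the record of $j$ begins with }g\}+\sum_{g'}b(g'),
\end{equation}
where $g'$ runs over the strings of length less than $n$ that begin with $g$.

\emph{Step 2: the pools are large enough.} Fix a pair $(h,Z)$ and put $k=|B(h,Z)|$. Consider strings $g$ of length $|g|\ge a$ that begin with $h$ and have $g_a$ not blank. Let $y(g)$ be the product of the $g_s$ with $s\in Z$ and $a\le s\le|g|$. Let $d(g)$ be the number of $s\notin Z$ with $a<s\le|g|$. We claim that
\begin{equation}\label{ind}
T(g)\le5^{\,n-|g|}\,\frac{k\,y(g)}{C\,J^{d(g)}} .
\end{equation}

If $|g|=n$ and $T(g)>0$, then (\ref{rule}) fails for the record $g$ at this $a$ and $Z$. Since $T(g)\le\nu(g)$, (\ref{ind}) follows.

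Now let $|g|=s-1\ge a$ and assume (\ref{ind}) for length $s$. Put $\eta=5^{n-s}k\,y(g)/(CJ^{d(g)})$. If $s\notin Z$, each of the $J$ numbers $T(gv)$ is at most $\eta/J$, so $T(g)\le\eta$. If $s\in Z$, then $T(gv)\le\eta v$, reading $*$ as $1$. The sum over $v$ is at most $3\eta$, and $b(g)\le2\eta$, so $T(g)\le5\eta$. This proves (\ref{ind}).

In particular, $T(hv)\le5^{n-a}kv/C$ for every non-blank $v$. Writing $b(h,Z)$ to show the dependence on $Z$, we obtain
\begin{equation}\label{demand}
b(h,Z)\le\frac{2\cdot5^{n-1}}{C}\,|B(h,Z)|\le\frac{|B(h,Z)|}{n|\Z|}.
\end{equation}

\emph{Step 3: disjoint choices.} Hall's theorem, in its form with multiplicities, states that finite sets $B_i$ have pairwise disjoint subsets of sizes $b_i$ provided that $|\bigcup_{i\in L}B_i|\ge\sum_{i\in L}b_i$ for every index set $L$. A feature lies in at most one pool for each $a$ and $Z$, and so in at most $n|\Z|$ pools. The size of any union of pools is thus at least the sum of their sizes divided by $n|\Z|$. By (\ref{demand}), Hall's condition holds. Choose pairwise disjoint sets $S(h,Z)\subseteq B(h,Z)$ of sizes $b(h,Z)$.

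Let $W_Z$ consist of the sets $S(h,Z)$ for this $Z$, together with the members of $U_Z$ that lie in no chosen set $S(h',Z')$. The sets $W_Z$ are pairwise disjoint and cover the undeclared features.

\emph{Step 4: balance.} Let $s\in Z$, let $h$ have length $s-1$, and let $v$ be non-blank. Consider a member of $W_Z$ whose record begins with $hv$. It cannot lie in $S(g,Z)$ with $|g|<s$, since such features are blank in study $s$. It therefore lies in $U_Z$, or in some $S(g,Z)$ where $g$ begins with $hv$. By (\ref{unroll}), there are at most $T(hv)$ such members.

Hence at most $\sum_{v\le t}T(hv)\le t\,b(h,Z)$ members of $W_Z$ have a record that begins with $h$ and has $x_s\le t$. On the other hand, $S(h,Z)$ supplies $b(h,Z)$ members of $W_Z\cap\A_s$ whose record begins with $h$. So $W_Z$ is balanced. \hfill$\square$

\medskip
\textbf{Proof of item 1.} Give the features in $W_Z$ the null set $Z$, and give all other features the empty null set. Generate the data by permuting the rows of $D^\Lambda$ uniformly within each $W_Z$, independently for different $Z$. Let $\F_{s-1}$ be generated by the first $s-1$ columns of the permuted table and by the set of features examined in study $s$.

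Let $j\in W_Z$ be examined in study $s\in Z$. Given $\F_{s-1}$, its row is uniform among the rows of $W_Z$ that have the same first $s-1$ entries and are examined in study $s$. Balance gives (\ref{valid}) for $t\in\V$, and hence for all $t$. This is therefore a follow-up model. Every undeclared row lies in some $W_Z$, so it is always held by a non-replicated feature.

\textbf{Proof of item 2.} In this model, a symmetric $\delta$ always declares the features that hold the rows in $\delta(D^\Lambda)$. If that set is nonempty, the proportion of false claims is always at least $|\delta(D^\Lambda)\setminus\delta^*(D)|/|\delta(D^\Lambda)|$. Its expectation is at most $q'$, which gives (\ref{dom}).

\textbf{Proof of item 3.} Condition on which set $W_Z$, if any, each draw comes from, and assign the null sets accordingly. The rows are then independent, and a feature with null set $Z$ has a row that is uniform on $W_Z$. By balance, this is a follow-up model with the filtration above. Every declared copy of a row outside $\delta^*(D)$ is a false claim. So the bound holds conditionally, and hence also on average. \hfill$\square$

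\section{Proof of Theorem \ref{t3}}\label{appC}

Let $\ell=\lfloor\log_2m/(2n)\rfloor$ and suppose that $\Lambda<\ell^n/(8q)$. Put $K=2^\ell$ and $\gamma=\lceil\ell2^\ell\Lambda\rceil$. For large $m$,
$$K\gamma^{n-1}\le\sqrt m\,(2\ell\Lambda)^{n-1}\le m,\qquad nm2^{\ell-I}\le\tfrac14,\qquad \ell+2\le I .$$

\emph{The model.} Let every feature have null set $\{u,\ldots,n\}$, so that every claim is false. Start with one group of $K\gamma^{n-1}$ features. The other features receive the $p$-value $1$ in study 1 and are dropped. Let $L_s=\{2^{-I},\ldots,2^{\ell-1-I}\}$ for $s<u$, and $L_s=\{2^{-1},\ldots,2^{-\ell}\}$ for $u\le s<n$.

In each study $s<n$, split each current group uniformly at random. For each $v\in L_s$, a fraction $1/\gamma$ of the group receives the $p$-value $v/\Lambda$ and forms a new group. The rest receive $1$ and are dropped. For $s\ge u$ these $p$-values satisfy (\ref{valid}), because the probability of a value below one is $\ell/\gamma\le2^{-\ell}/\Lambda$. Thus $\ell^{n-1}$ groups of size $K$ enter study $n$, one for each weakened history $h\in L_1\times\cdots\times L_{n-1}$.

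There are $\ell^n$ pairs $(h,r)$ with $r\in\{1,2,4,\ldots,2^{\ell-1}\}$. In study $n$, choose at most one pair, each with probability $\pi=\min\{\ell^{-n},1/(8\Lambda)\}$. If $(h,r)$ is chosen, then $r$ random members of group $h$ receive the $p$-value $r/(4\Lambda K)$. All other $p$-values are $1$. A given feature has a $p$-value at most $r/(4\Lambda K)$ with conditional probability at most $2\pi r/K\le r/(4\Lambda K)$. So (\ref{valid}) holds.

\emph{The competitors.} The procedure $\delta_{h,r}$ looks at the features in $\A_n$ whose first $n-1$ $p$-values equal $h$. Suppose that there are exactly $K$ of them, and that at least $r$ of them have a last $p$-value at most $r/(4K)$. Then it declares the latter features. Otherwise it declares nothing.

This procedure is symmetric, and we check that it is valid at level $1/2$. In any follow-up model, a non-replicated feature is null in one of the $u$ studies $1,\ldots,u-1,n$. The probability of declaring any feature that is null in a study $s<u$ is at most $nm2^{\ell-I}\le1/4$. The expected number of declared features that are null in study $n$ is at most $r/4$, and any nonempty set of claims has size at least $r$. Hence the FDR is at most $1/2$.

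\emph{The contradiction.} When $(h,r)$ is chosen, $\delta_{h,r}$ makes $r$ claims on the weakened table. By (\ref{dom}), the procedure in the theorem makes at least one claim on the original table. Its FDR is therefore at least $\ell^n\pi=\min\{1,\ell^n/(8\Lambda)\}>q$. \hfill$\square$

\section{Proof of Theorem \ref{t4}}\label{appD}

\textbf{Proof of item 1.} By Khintchine's representation, a variable on $[0,1]$ with a nonincreasing density is distributed as the product of a uniform variable and an independent variable in $(0,1]$. So $F$ is a mixture of uniform distributions on boxes $\prod_s[0,\tau_s]$, with a mixing distribution $\Gamma$ for $\tau$. Let $\mathcal H=\{\tau:\rho(\tau)\ge2N\}$, and let $Z(\tau)$ be the first set in $\Z$ that attains the maximum in $\rho(\tau)$. Since $\rho$ is nondecreasing, $\Gamma(\mathcal H^c)\le F(\rho<2N)$.

Each feature independently receives one of three types.
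\begin{itemize}
\item With probability $(N/m)\Gamma(d\tau)$, it is a signal with parameter $\tau$. Its $p$-values are independent and uniform on $[0,\tau_s]$.
\item With probability $(N/m)\Gamma(d\tau)/\prod_{s\in Z(\tau)}\tau_s$, for $\tau\in\mathcal H$, it is an \emph{impostor} with parameter $\tau$ and null set $Z(\tau)$. Its $p$-values are independent, uniform on $[0,1]$ for $s\in Z(\tau)$, and uniform on $[0,\tau_s]$ otherwise.
\item With the remaining probability, it is null in all studies, has uniform $p$-values, and is never followed up.
\end{itemize}
Signals and impostors pass from study $s$ to the next if $P_{sj}\le\tau_s$. Signals always pass. Given the types and parameters, selection is nested and stable.

We check the budgets. For $\tau\in\mathcal H$ and any study $a$,
$$\prod_{s\in Z(\tau),\,s\ge a}\tau_s\ \ge\ 2N/\bar K_a .$$
If the product is empty, this holds because $\bar K_a\ge2N$. Otherwise let $a'$ be its first index. The product is then at least $\rho(\tau)/\bar K_{a'}\ge2N/\bar K_a$. The expected number of impostors in study $a$ is therefore
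$$N\int_{\mathcal H}\frac{\Gamma(d\tau)}{\prod_{s\in Z(\tau),\,s\ge a}\tau_s}\ \le\ \frac{\bar K_a}2 .$$
Signals add $N\le\bar K_a/2$. For $a=1$ this shows that the probabilities of the first two types sum to at most one. For $a\ge2$ it gives $E|\A_a|\le\bar K_a$. So the experiment is in $\mathcal C$.

Call a signal or impostor a \emph{survivor} if $P_{sj}\le\tau_s$ in all $n$ studies. The number $M$ of survivors is binomial with mean at most $2N$. Condition on the table, on the set of survivors and on their parameters. For $\tau\in\mathcal H$, signals and surviving impostors have the same intensity,
$$\frac Nm\,\Gamma(d\tau)\prod_{s=1}^n\frac{\ind[p_s\le\tau_s]\,dp_s}{\tau_s}.$$
A survivor with $\tau\in\mathcal H$ is thus an impostor with conditional probability $1/2$. A feature that is not a survivor is not a signal.

Let $R_{\mathcal H}$ be the number of declared survivors with $\tau\in\mathcal H$. Let $R_0$ be the number of declared features that are not survivors. The conditional expected proportion of false claims is at least
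$$\frac{R_{\mathcal H}/2+R_0}{M+R_0}\ge\frac{R_{\mathcal H}}{2M},$$
where $0/0=0$. So $FDR\ge E\{R_{\mathcal H}/(2M)\}$. Since $R_{\mathcal H}\le M$,
$$\frac{E R_{\mathcal H}}2\le2N\,E\Big(\frac{R_{\mathcal H}}{2M}\Big)+\frac{E(M-2N)_+}2\le2N\cdot FDR+\frac{\sqrt{2N}}2 .$$
The expected number of declared signals is at most $N\Gamma(\mathcal H^c)+ER_{\mathcal H}/2$. Dividing by $N$ proves item 1.

\textbf{Proof of item 2.} By item 2 of Theorem \ref{t1}, the FDR is at most $1/\log m$. Put $t=N/(\log m)^{n+3}$. Let $\mathcal E$ be the event that $|\A_s|\le\bar K_s\log m$ for all $s$. By Markov's inequality, $\Pr(\mathcal E^c)\le n/\log m$.

Let $j$ be a signal whose $p$-values satisfy $\rho\le t$. For each $Z$ there is an $a\in Z$ whose product is at most $t/\bar K_a\le1$. The function $G_k$ is increasing, $G_k(y)\le y\{1+\log(1/y)\}^{k-1}$, and $k\le n-1$. So on $\mathcal E$,
$$Q_j\le n\,t\,(\log m)\,\{1+\log(m/t)\}^{n-2}=O\big(N/\log^4m\big).$$
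Let $T$ be the number of such signals. For large $m$, if $\mathcal E$ occurs and $T\ge N/\log m$, then all $T$ scores are at most $T/(H_m\log m)$, and all $T$ signals are declared. The number of declared signals is therefore always at least $T\,\ind[\mathcal E]-N/\log m$.

We have $ET=NF(\rho\le t)$ and $ET^2\le N^2+N$. By the Cauchy--Schwarz inequality, $E(T\,\ind[\mathcal E^c])=o(N)$. Hence the power is at least $F(\rho\le t)-o(1)$, uniformly over $\mathcal C$.

The Gaussian $p$-values have decreasing densities, so item 1 applies. Both assertions of item 2 therefore follow once we show that $F(t<\rho<2N)\to0$. On the logarithmic scale, this interval has length $\lambda=O(\log\log m)$. The variable $\log\rho$ equals one of the at most $n|\Z|$ sums
$$\log\bar K_a+\sum_{s\in Z,\,s\ge a}\log P_s,\qquad a\in Z\in\Z .$$
In such a sum, condition on all coordinates except $P_a$. The derivative of $-\log\{1-\Phi(z)\}$ is at least $z$. On the event $\mu_a+\xi_a\ge\mu_a/2$, the values of $\xi_a$ that place the sum in the interval thus form an interval of length at most $2\lambda/\mu_a$. Since the normal density is below $1/2$,
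$$F(t<\rho<2N)\le n|\Z|\max_a\big\{\Phi(-\mu_a/2)+\lambda/\mu_a\big\}\to0 . \qquad\square$$

\begin{thebibliography}{99}

\bibitem{BH13} Bogomolov M, Heller R (2013) Discovering findings that replicate from a primary study of high dimension to a follow-up study. {\it J Am Stat Assoc} 108:1480--1492.

\bibitem{HBB} Heller R, Bogomolov M, Benjamini Y (2014) Deciding whether follow-up studies have replicated findings in a preliminary large-scale omics study. {\it Proc Natl Acad Sci USA} 111:16262--16267. arXiv:1310.0606.

\bibitem{BH95} Benjamini Y, Hochberg Y (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\it J R Stat Soc B} 57:289--300.

\bibitem{BH08} Benjamini Y, Heller R (2008) Screening for partial conjunction hypotheses. {\it Biometrics} 64:1215--1222.

\bibitem{BHY09} Benjamini Y, Heller R, Yekutieli D (2009) Selective inference in complex research. {\it Phil Trans R Soc A} 367:4255--4271.

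\bibitem{WO} Wang J, Owen AB (2019) Admissibility in partial conjunction testing. {\it J Am Stat Assoc} 114:158--168.

\bibitem{BH18} Bogomolov M, Heller R (2018) Assessing replicability of findings across two studies of multiple features. {\it Biometrika} 105:505--516.

\bibitem{Ada} Wang J, Gui L, Su WJ, Sabatti C, Owen AB (2022) Detecting multiple replicating signals using adaptive filtering procedures. {\it Ann Stat} 50:1890--1909.

\bibitem{Tran} Tran N (2026) Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.

\bibitem{DHZ} Deng L, He K, Zhang X (2023) Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.

\bibitem{LL} Liu Y, Lin X (2026) A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

\bibitem{BH23} Bogomolov M, Heller R (2023) Replicability across multiple studies. {\it Stat Sci} 38:602--620.

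\bibitem{TL} Tran N, Leung D (2025) A covariate-adaptive test for replicability across multiple studies with false discovery rate control. arXiv:2505.15328.

\bibitem{BK} Bauer P, K\"ohne K (1994) Evaluation of experiments with adaptive interim analyses. {\it Biometrics} 50:1029--1041.

\bibitem{BY} Benjamini Y, Yekutieli D (2001) The control of the false discovery rate in multiple testing under dependency. {\it Ann Stat} 29:1165--1188.

\bibitem{Storey} Storey JD (2002) A direct approach to false discovery rates. {\it J R Stat Soc B} 64:479--498.

\bibitem{Hommel} Hommel G (1983) Tests of the overall hypothesis for arbitrary dependence structures. {\it Biom J} 25:423--430.

\bibitem{GR} Guo W, Rao MB (2008) On control of the false discovery rate under no assumption of dependency. {\it J Stat Plan Inference} 138:3176--3188.

\bibitem{ACR} Abraham K, Castillo I, Roquain E (2024) Sharp multiple testing boundary for sparse sequences. {\it Ann Stat} 52:1564--1591.

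\end{thebibliography}

\end{document}
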